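# Self-sustained switching in gossip algorithms for simultaneous estimation and classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $N$ sensors that measure a common parameter in Gaussian noise, a fraction of them with a known offset. Chiuso, Fagnani, Schenato and Zampieri classify such sensors by distributed ranking, and they also propose a damped gossip scheme for alternating algorithms. We ask whether that scheme makes ranking unnecessary, with each node classifying itself from its current estimate. We study the complete graph, with update gain $N^{-a}$ and a generic initial guess within half an offset of the truth. Let $0\le a<2$, $a\ne1$. Then, for every fixed positive noise level and with probability tending to one, the labels keep changing for $\exp(N^c)$ iterations, for some $c>0$. For $1<a<2$ the number of nodes that keep switching is $N^{2-a+o(1)}$. For $a>2$ the labels settle on the output of the centralized alternating algorithm after $N^{a+o(1)}$ iterations. The threshold for slow updates is therefore at gain $N^{-2}$, although averaging becomes faster than updating already at gain $N^{-1}$.

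## I. INTRODUCTION

Many centralized estimators alternate between a local computation and a global average. A common way to distribute them is to run the local computation concurrently with a dynamic consensus filter [2], and to damp it so that the filter can keep up. One such scheme is given in [1, Sec. VII], where its analysis is left for future work. That paper considers the measurements

$$y_i=\theta+T_i+v_i,\qquad i=1,\dots,N,\tag{1}$$

where $\theta\in\mathbb R$ is unknown, $T_i\in\{0,1\}$ is the unknown class of node $i$, and $v_i$ is noise.

The main estimator of [1] sorts the measurements by gossip, and its labels never feed back into the quantities from which they are computed. There is a simpler candidate. Node $i$ could declare class 1 when $y_i-\hat\theta_i>1/2$, and let the damped scheme correct the estimates $\hat\theta_i$ for the declared offsets. This needs neither identifiers nor ranking. How much damping does it need?

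On the complete graph a node takes part in an exchange about once every $N/2$ iterations. Separation of time scales then suggests that any gain well below $1/N$ should do. We show that this is wrong by a factor of $N$. Among gains $N^{-a}$ with $a\neq1$, none makes the labels settle in fewer than order $N^2$ iterations. Those with $a<2$ need a stretched exponential time.

Distributed EM algorithms go back at least to [3]. Convergence guarantees are available for Lipschitz updates with a small enough gain [4], for differentiable fixed-point maps [5], and for EM with momentum [6]. They do not cover a discontinuous decision. The closest work with hard decisions is [7], which treats classes with different variances and obtains convergence with vanishing gains. We know of no earlier result on how a constant gain must scale with $N$ when decisions are hard. Our mechanism rests on a known feature of random averaging, made precise in [8]: a localized perturbation keeps its $\ell^1$ norm for order $N\log N$ iterations.

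Section II gives the model and Section III the algorithm. Section IV states the results. Section V describes the steps of the argument for slow updates, and Section VI concludes. All proofs are in the Appendix.

## II. THE MODEL

In (1) the $v_i$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ fixed. The $T_i$ are deterministic and $N^{-1}\sum_iT_i\to p\in(0,1)$. A bar denotes an average over the nodes.

### A. The centralized alternating estimator

Minimizing $\sum_i(y_i-\theta-T_i)^2$ alternately in $T$ and $\theta$, as in classification EM [9], gives

$$\theta^{(r+1)}=\bar y-N^{-1}|\{i: y_i-\theta^{(r)}>1/2\}|.\tag{2}$$

This sequence is monotone and stops after finitely many steps. We denote its output by $(\theta^{ALT},T^{ALT})$. It need not be the global minimizer.

The limit of (2) as $N\to\infty$ has exactly one fixed point $\theta_\infty$ with $|\theta_\infty-\theta|<1/2$ (see the proof of Lemma 2). Throughout, the initial guess is fixed and satisfies

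$$|\theta^{(0)}-\theta|<1/2,\qquad \theta^{(0)}\ne\theta_\infty.\tag{3}$$

## III. A DECENTRALIZED ESTIMATOR

Node $i$ stores an estimate $\hat\theta_i$, a label $\ell_i\in\{0,1\}$ and a damped label $q_i\in[0,1]$. The gain is $\varepsilon=1-\lambda=N^{-a}$, with $a\ge0$ fixed. The averaging step is the randomized gossip of [10].

---

**Algorithm 1** Damped gossip with hard decisions

1. Set $\ell_i=q_i=\mathbb 1\{y_i-\theta^{(0)}>1/2\}$ and $\hat\theta_i=y_i-q_i$.
2. At each iteration $k=1,2,\dots$:
   - a uniformly random pair of nodes is *activated*, and both replace their estimates by the average of the two;
   - every node sets $\ell_i=\mathbb 1\{y_i-\hat\theta_i>1/2\}$ and $u_i=\varepsilon(\ell_i-q_i)$;
   - every node adds $u_i$ to $q_i$ and subtracts it from $\hat\theta_i$.

---

*Remark 1:* This is the scheme of [1, Sec. VII] applied to (2). In the notation of that section, $G$ is the identity, $H_i(\vartheta)=y_i-\mathbb 1\{y_i-\vartheta>1/2\}$, $Y_i=y_i-q_i$, and $\hat\theta_i(k)=M_i^{(k)}+Y_i^{(k)}-Y_i^{(k-1)}$.

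Put $x_i=-\hat\theta_i$, and call $t_i=1/2-y_i$ the *threshold* of node $i$. We call $u_i(k)$ a *push* and write $b_i(k)=|u_i(k)|/\varepsilon$. A push moves $x_i$ away from $t_i$. Hence, at all times,

$$\ell_i=\mathbb 1\{x_i>t_i\},\qquad \bar x=\bar q-\bar y,\tag{4}$$

and only activated nodes can *switch*, that is, change label. While a label is constant, $b_i$ is multiplied by $\lambda$ at each iteration. The *settling time* is

$$K_N=\sup\{k:\ell(k)\ne\ell(k-1)\}.$$

## IV. THE LIMIT BEHAVIOR

We begin with a heuristic. A switch injects a unit of mass into the vector $x$. Gossip halves this mass repeatedly without reducing its $\ell^1$ norm. A piece of size $s$ carries a node across its threshold with probability of order $s$. So each round of halving causes a constant expected number of switches, and there are order $\log N$ rounds.

Damping cuts the unit into pieces of size $\gamma:=\varepsilon N$, but does not reduce the total. A node that has just switched is held on its new side by its own pushes, and so delivers a fixed fraction of the unit. The reaction can stop only if no threshold lies within about $\gamma$ of $\bar x$, which requires $\gamma N=\varepsilon N^2$ to be small.

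We now make this rigorous. Put $D=N^\delta$, with $\delta>0$ small, and $H=e^{D/2}$. The positive constants $c,C$ do not depend on $N$, and depend on $\delta$ only when so marked. We take $N$ large and omit roundings. "With high probability" (w.h.p.) means with probability tending to one, over the data and the pairs.

### A. The analysis of the data

Let $\Gamma(x)=N^{-1}|\{i:t_i<x\}|$, $\psi(x)=\Gamma(x)-\bar y-x$ and $x^*=-\theta^{ALT}$. Then $\psi(x^*)=0$, and $x^*$ lies on the lattice $\mathbb L=N^{-1}\mathbb Z-\bar y$.

*Lemma 2:* W.h.p. the following hold.

- (a) $\max_i|y_i|\le\log N$. An interval $I$ of length at least $D/N$ contains at most $CN|I|$ thresholds, and at least $cN|I|$ if $I\subset[-\theta-3,-\theta+3]$.
- (b) $|\psi(\bar x(0))|\ge c$, and $\psi$ has the sign of $x^*-\bar x(0)$ strictly between $\bar x(0)$ and $x^*$. On a fixed interval $I_0$ containing a $c$-neighborhood of both points,
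$$\operatorname{sign}(x^*-x)\,\psi(x)\ge c|x-x^*|-D/N .$$
- (c) No threshold within $D^2/N$ of $x^*$ is within $1/(D^3N)$ of $\mathbb L$.

### B. The concentration results

*Lemma 3:* Fix a starting time. Each of the following statements fails with probability at most $N^Ce^{-D}$.

- (a) Let $\xi_k\in[0,B]$ be adapted, and let $A$ be the running sum of their conditional means. Then $A/2-BD\le\sum\xi_k\le2A+BD$ at all later times.
- (b) Let $Z$ be a set of nodes known at the starting time. Let $E_i$ be an event of probability $\pi$ determined by the activation times of $i$ in the next $DN$ iterations. If $\pi^2|Z|\ge D^3$, then $E_i$ occurs for at least $\pi|Z|/2$ nodes of $Z$.
- (c) The product of the next $DN$ averaging matrices is within $N^{-5}$ of $Q=\mathbf 1\mathbf 1^T/N$ in operator norm.
- (d) Let $J=\lceil4/\delta\rceil+1$, and call $J$ activations of one node within $N/D$ iterations a *burst*. At most $(J+1)D$ nodes have a burst in the next $N^2$ iterations.

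We use $HN^{O(1)}$ instances of this lemma, with starting times up to $2H$, so w.h.p. they all hold. Each instance concerns quantities defined on every trajectory. From now on we argue pathwise on this event and on that of Lemma 2.

*Lemma 4:* Let $a>1$, $\delta<\min(a-1,1/2)$ and $w=2D\gamma+N^{-2}$. For $DN\le k\le 2H$ we have $\max_i|x_i(k)-\bar x(k)|\le w$ and

$$\bar x(k+1)-\bar x(k)=\varepsilon\big[\psi(\bar x(k))+O(w+D/N)\big].\tag{5}$$

If also $k\ge C\varepsilon^{-1}\log N$, then $|\bar x(k)-x^*|\le C(w+D/N)$.

### C. The main results

All the statements concern Algorithm 1 on the complete graph, under the assumptions of Section II.

*Theorem 5:* If $0\le a<2$ and $a\ne1$, there is $c>0$ such that w.h.p. $K_N\ge\exp(N^c)$.

*Theorem 6:* Let $1<a<2$ and $\zeta>0$. There are $c,C>0$ such that w.h.p. the following holds in every window of $CN^a\log N$ iterations contained in $[CN^a\log N,\exp(N^c)]$. The number of distinct nodes that switch is between $N^{2-a-\zeta}$ and $N^{2-a+\zeta}$, and all estimates are within $N^{1-a+\zeta}$ of $\theta^{ALT}$.

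*Theorem 7:* Let $a>2$ and $\zeta>0$. W.h.p. $cN^a\le K_N\le N^{a+\zeta}$, the final labels are $T^{ALT}$, and all estimates converge to $\theta^{ALT}$.

*Corollary 8:* For every $a\ne1$, w.h.p. $K_N\ge cN^2$. The exponent 2 cannot be increased for all such $a$ at once.

*Remark 9:* The cost comes from interleaving decisions and averaging. Suppose instead that the labels are frozen during $DN$ gossip iterations between successive steps of (2). Then w.h.p. $T^{ALT}$ is reached in $CD^2N$ iterations, where $\delta$ is arbitrarily small. This is shown after the proof of Theorem 7.

## V. HOW SWITCHING IS SUSTAINED

In this section $1<a<2$. Let $\kappa=\min(a-1,2-a)$, so that $N^{\kappa-1}\le\gamma\le N^{-\kappa}$. The proof of Lemma 10 provides a constant $\kappa_1\in(0,\kappa/4]$, and we take $\delta\le\kappa_1/100$. Put

$$\beta=D^{-10},\qquad\eta=D^{-2},\qquad n=\beta^2\gamma N,\qquad L=1/(2\varepsilon).$$

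We measure positions in units of $\gamma$:

$$m=\bar x/\gamma,\quad\tau_i=t_i/\gamma,\quad d_i=(x_i-\bar x)/\gamma,\quad\nu_k(s)=|\{i:|d_i(k)|>s\}| .$$

In these units a push has size $b_i/N$.

Let $\mu_i=\min(q_i,1-q_i)$. Then $\mu_i(k+1)\ge\lambda\mu_i(k)$, and $b_i(k+1)$ equals $\mu_i(k)$ or $1-\mu_i(k)$.

*Period* $j$ is the time interval $[jL,(j+1)L]$. It is *active* if at least $n$ nodes have $\mu_i\ge\beta$ at some time in it, and *dormant* otherwise. It is *regular* if periods $j-1,\dots,j+2$ are all dormant. We show that a long run of dormant periods is self-contradictory. First, such a run makes the network quiet.

*Lemma 10:* One of periods 0 and 1 is active. If period $j$ is regular, then for $jL\le k\le(j+2)L$:

- (a) $|m(k+1)-m(k)|\le CD\gamma/N$ and $|m(k)-m(jL)|\le\eta/2$;
- (b) $\nu_k(\beta)\le\beta^2N$, and $\sum_k\nu_k(\eta)\le CD^{-6}N^2$;
- (c) $b_i(k)\le2\beta$ outside a set $S$ that is known at time $(j-1)L$ and has $|S|\le\beta^2N$.

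A node with $|\tau_i-m(jL)|\le\eta$ *ignites* at the first time in period $j$, if any, at which $b_i\ge1/2$. Let $X_j$ be the number of nodes that ignite. Let $z_j$ be the number of nodes with $\mu_i(jL)\ge1/6$. In a quiet network, most ignited nodes keep their new label.

*Lemma 11:* If period $j$ is regular, then $z_{j+2}\ge X_j/2-C_\delta D$. In particular $X_j\le3n$.

Deviations at every scale cause ignitions. Let $\mathcal S$ be the set of numbers $100\beta\,2^i\le\eta$, $i\ge0$, so that $|\mathcal S|\ge c\delta\log N$. Let $I_s$ be the sum of $\nu_k(s)$ over $jL+DN\le k<(j+1)L$.

*Lemma 12:* If period $j$ is regular, then
$$X_j\ge\frac{c\gamma}{N}\sum_{s\in\mathcal S}sI_s-CD.$$

Finally, earlier activity leaves a seed, and any large enough seed is amplified.

*Lemma 13:* Let period $j$ be regular.

- (a) If period $j-2$ is active, then $X_j\ge c\beta n$.
- (b) If $z_j\ge D^4$, then $X_j\ge c\delta z_j\log N$.

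## VI. CONCLUSIONS

For this estimation problem, separation of time scales does not make hard decisions settle. On the complete graph, gains $N^{-a}$ with $1<a<2$ give estimates close to the centralized one, but $N^{2-a+o(1)}$ nodes keep switching. Settling in polynomial time occurs for $a>2$, and fails for all $a<2$ other than possibly $a=1$. The ranking estimator of [1] has no such feedback and is not affected.

The amplification factor is only logarithmic, so for small $\sigma$ the effect may require very large networks. We have not treated $a=1$, the upper bound at $a=2$, or sparse graphs. Nor have we decided whether the labels eventually settle when $a<2$.

## APPENDIX

*Proof of Lemma 2.* Part (a) follows from Gaussian tails and Chernoff bounds on a grid of intervals.

For (b), let $\Phi_\sigma$ be the noise distribution function. Put $s=1/2-x-\theta$ and $A(u)=u+1/2-\Phi_\sigma(u)$. Uniformly on compact sets, $\psi$ converges in probability to

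$$\psi_\infty(x)=(1-p)A(s)-pA(1-s).$$

On $[0,\infty)$ the function $A$ is convex, $A(0)=0$, and $A(u)>0$ for $u\ge1/2$. At a zero of $\psi_\infty$ with $0<s<1$, both $A(s)$ and $A(1-s)$ are therefore positive, and so are $A'(s)$ and $A'(1-s)$. Thus $\psi_\infty'<0$ at every such zero. Since $\psi_\infty$ has opposite signs at $s=0$ and $s=1$, there is exactly one, $x_\infty=-\theta_\infty$.

Let $I_0$ be a closed interval within $\{0<s<1\}$ that has $-\theta^{(0)}$ and $x_\infty$ in its interior. The map $x+\psi_\infty(x)$ is strictly increasing. Hence $\bar x(0)=-\theta^{(1)}$ converges to a point strictly between $-\theta^{(0)}$ and $x_\infty$. By monotonicity of (2), $x^*$ is the first zero of $\psi$ in the direction of motion, and $x^*\to x_\infty$.

By Bernstein's inequality and a union bound, w.h.p. the increments of $\Gamma-\mathbb E\Gamma$ over all subintervals $I$ of $I_0$ are at most

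$$C\sqrt{|I|\log N/N}+C\log N/N.$$

Together with $\psi_\infty'(x_\infty)<0$, this gives the inequality in (b) near $x^*$. Uniform convergence gives it on the rest of $I_0$.

For (c), condition on $y_2,\dots,y_N$. Dropping the terms of node 1 changes $\psi$ by at most $(1+\log N)/N$. By (b), the remaining data thus determine a point within $CD/N$ of $x^*$. At most $CD^2$ thresholds $t_i$, $i\ge2$, lie within $2D^2/N$ of that point. For each of them $N(t_i+\bar y)$ equals $y_1$ plus a known number. It is therefore within $D^{-3}$ of an integer with probability at most $CD^{-3}$. The threshold $t_1$ lies in that range with probability at most $CD^2/N$. ∎

*Proof of Lemma 3.* (a) For $\xi\in[0,1]$ we have $\mathbb Ee^{\xi}\le e^{2\mathbb E\xi}$ and $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Apply the maximal inequality to the two resulting supermartingales.

(b) Consider the martingale $\sum_{i\in Z}\mathbb P(E_i\mid\mathcal F_k)$. The increment of its $i$th term is $\mathbb 1\{i\text{ activated}\}-2/N$, times a predictable number in $[-1,1]$. The increments of the sum are thus at most 4 in modulus, and its predictable quadratic variation is at most $4D|Z|$. Freedman's inequality [11] bounds the probability of a one-sided deviation $t$ by $\exp(-t^2/(8D|Z|+8t/3))$. Take $t=\pi|Z|/2$.

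(c) One exchange multiplies the expected squared norm of a vector orthogonal to $\mathbf 1$ by $1-1/(N-1)$. The expected squared Frobenius distance of the product from $Q$ is therefore at most $Ne^{-D}$. Apply Markov's inequality.

(d) The expected number of bursts, counted as a node with a $J$-tuple of iterations, is at most $N^3(N/D)^{J-1}(2/N)^J\le1/N$. If more than $(J+1)D$ nodes have a burst, choose one burst for each. Each chosen burst shares an iteration with at most $J$ others, so $D$ of them are disjoint. This has probability at most $N^{-D}$. ∎

*Proof of Lemma 4.* Let $\Pi_{l,k}$ be the product of the averaging matrices of iterations $l+1,\dots,k$. By Lemma 3(c) and induction, $\|x-\bar x\mathbf 1\|_2\le N^2$ up to time $2H$. Consequently, for every $a\ge0$ and $k\ge DN$,

$$x(k)-\bar x(k)\mathbf 1=r(k)+\sum_{k-DN<l\le k}(\Pi_{l,k}-Q)u(l),\qquad\|r(k)\|_\infty\le N^{-3}.\tag{A.1}$$

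The matrices $\Pi_{l,k}-Q$ have norm at most 2 on both $\ell^1$ and $\ell^\infty$. This proves the bound $w$. By (4),

$$\bar x(k+1)=\lambda\bar x(k)+\varepsilon\big(\bar\ell(k+1)-\bar y\big),\qquad\Gamma(\bar x(k)-2w)\le\bar\ell(k+1)\le\Gamma(\bar x(k)+2w).\tag{A.2}$$

Lemma 2(a) now gives (5). By Lemma 2(b), the distance $|\bar x-x^*|$ contracts by a factor $1-c\varepsilon$ whenever it exceeds $C(w+D/N)$. Otherwise it changes by at most $C\varepsilon(w+D/N)$. The last claim follows. ∎

*Proof of Lemma 10.*

*Step 1: the speed of the mean.* Put $V(k)=|\psi(\bar x(k))|+D\gamma$. By (5), $\bar x$ moves by at most $C\varepsilon V(k)$ per iteration. By Lemma 2(a), $|\psi(x)-\psi(x')|\le C(|x-x'|+\gamma)$. Hence there is $c_1\in(0,1/2)$ such that $\psi(\bar x)$ changes by at most $V(k)/4$ in the $c_1/\varepsilon$ iterations after any $k\ge DN$. Iterating this bound gives

$$V(k')\le C^{1+\varepsilon(k-k')}V(k),\qquad DN\le k'\le k.\tag{A.3}$$

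Suppose that $V(k)\ge C_1D\gamma$, with $C_1$ large. During those $c_1/\varepsilon$ iterations, $\bar x$ then moves monotonically, by at least $\varepsilon V(k)/2$ per iteration. In the middle third it passes at least $cNV(k)\ge n$ thresholds that are more than $w$ from both ends of that stretch. Each of these nodes has one label throughout the first third, and the other label throughout the last third. So it ends with $\mu_i\ge c\ge\beta$, and a period is active.

Since $V(DN)\ge c$, one of periods 0 and 1 is active. If period $j$ is regular, then $V\le C_1D\gamma$ on $\mathcal J=[(j-1)L,(j+2)L]$. This gives the first bound in (a).

*Step 2: the total push.* Fix $k\in\mathcal J$. Choose $\kappa_1\in(0,\kappa/4]$ so small that (A.3) gives $V\le N^{-\kappa/2}$ over the preceding $\kappa_1\varepsilon^{-1}\log N$ iterations. These do not reach back to time $DN$, because $V(DN)\ge c$.

During them $\bar x$ ranges over an interval of length at most $CN^{-\kappa/2}\log N$. Nodes with thresholds more than $w$ away from that interval do not switch, and so have $b_i(k)\le2N^{-\kappa_1}$. Hence $\sum_ib_i(k)\le3N^{1-\kappa_1}$. By (A.1), $\|d(k)\|_1\le\beta^3N$ for $jL\le k\le(j+2)L$. This gives the first bound in (b).

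*Step 3: the set $S$.* By Step 1, $m$ varies by at most $CD$ on $\mathcal J$, and $|d_i|\le3D$. Let $S$ consist of the nodes that, at time $(j-1)L$, have $|\tau_i-m|\le C_2D$ or $b_i>2\beta$. For $C_2$ large, nodes with $|\tau_i-m|>C_2D$ do not switch on $\mathcal J$. Those among them with $b_i>2\beta$ reach $\mu_i\ge\beta$ in period $j-1$, so there are fewer than $n$ of them. Thus $|S|\le CD\gamma N\le\beta^2N$, which proves (c).

Expanding the update of $q_i$ gives

$$\varepsilon\lambda\, b_i(k+1)\le[q_i(1-q_i)](k+1)-(1-2\varepsilon)[q_i(1-q_i)](k).$$

Let $R$ be the set of nodes with $\mu_i\ge\beta$ at some time in $\mathcal J$. Then $|R|\le3n$. Summing over $S$ and over the iterations in $\mathcal J$,

$$\sum_k\sum_{i\in S}b_i(k)\le C(\beta|S|+n)/\varepsilon\le C\beta DN^2.\tag{A.4}$$

In (A.1), the remainder and the pushes outside $S$ contribute at most $5D\beta\le\eta/40$ to each $d_i$. The pushes in $S$ are bounded in $\ell^1$ by (A.4). Therefore

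$$\sum_{k=jL}^{(j+2)L}\nu_k(\eta/20)\le C\beta D^2N^2/\eta=CD^{-6}N^2,\tag{A.5}$$

which completes (b).

*Step 4: the position of the mean.* Suppose that $|m(k)-m(jL)|>\eta/2$. Let $h=c\eta N/(D\gamma)$ be such that $m$ moves by at most $\eta/20$ in $h$ iterations. Consider the nodes outside $R$ whose $\tau_i$ is at a distance between $\eta/5$ and $3\eta/10$ from $m(jL)$, on the side of $m(k)$. There are at least $c\eta\gamma N$ of them, and they belong to $S$.

Fix such a node and $0\le l<h$. Either it has $|d_i|>\eta/20$ at one of the times $jL+l$ and $k-l$, or its labels at these times differ. In the second case $b_i\ge1/2$ at one of the two times, because $q_i$ stays near the same end of $[0,1]$. Summing, (A.4) and (A.5) give $c\eta\gamma Nh\le CD^{-6}N^2$. But the left side equals $cD^{-5}N^2$, a contradiction. ∎

*Proof of Lemma 11.* Discard an ignited node if any of the following happens between its ignition and time $(j+2)L$:

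- it meets a node with $|d|>\eta$;
- it is activated in the first $N/D$ iterations;
- it has a burst.

By Lemma 10(b), the conditional probabilities of the first event sum to at most $CD^{-6}X_j$. Those of the second sum to at most $2X_j/D$. By Lemma 3(a) and (d), at most $X_j/2+C_\delta D$ nodes are discarded.

We claim that the others keep their labels. Let $g$ be the distance of such a node from its threshold, in units of $\gamma$, counted positively on the side of its label. While the label is kept, $b_i\ge\lambda^{2L}/2\ge1/6$. So each push increases $g$ by at least $1/(6N)$.

All partners of the node are within $3\eta$ of $\tau_i$. Hence an exchange leaves $g+3\eta$ at least half as large as before. As there is no burst, every activation is at most the $J$th since an idle stretch of $N/(DJ)$ iterations that follows ignition. After every exchange, therefore,

$$g+3\eta\ge2^{-J}/(6DJ)>3\eta,$$

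and the label is kept.

At time $(j+2)L$ such a node has $|\ell_i-q_i|\in[\lambda^{2L+1}/2,\lambda^L]\subset[1/6,2/3]$, so it is counted in $z_{j+2}$. Finally, $z_{j+2}<n$ because period $j+2$ is dormant. ∎

*Proof of Lemma 12.* Fix $k$ with $jL+DN\le k<(j+1)L$. Divide the $\tau$-axis into intervals of length $\beta$. Let $Z$ be the set of nodes with thresholds in one such interval within $\eta$ of $m(jL)$. Its size is of order $\beta\gamma N$.

Discard from $Z$ the nodes of $R$ and those already ignited, at most $6n$ in all. Discard also those that met a node with $|d|>\beta$ in the last $DN$ iterations. By Lemmas 10(b) and 3(a), these number at most $CD\beta^2|Z|+CD$. Only $o(|Z|)$ nodes are discarded.

A remaining node has $b_i\le\beta$ throughout those $DN$ iterations. An exchange replaces $|d_i|$ by at most $(|d_i|+\beta)/2$. Each iteration then adds at most $2\beta/N$, including the motion of the mean. Let $n_i(l)$ be the number of activations of $i$ in $(l,k]$. Then

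$$|d_i(k)|\le\beta+3D\,2^{-n_i(k-DN)}+\frac{2\beta}{N}\sum_{k-DN<l\le k}2^{-n_i(l)}.$$

Since $\mathbb E\,2^{-n_i(l)}=(1-1/N)^{k-l}$, the last two terms have total mean at most $3\beta$. They are at most $6\beta$ with probability at least $1/2$. By Lemma 3(b), at least $|Z|/8$ nodes of $Z$ are *ready*: they are not yet ignited, $b_i\le\beta$, and $|d_i(k)|\le7\beta$.

Now let a node have $d>s$, with $s\in\mathcal S$. At least $cs\gamma N$ ready nodes have $\tau_i-m(k)\in(7\beta,s/2-4\beta)$. Each has label 0, and would switch and ignite on meeting that node. The case $d<-s$ is symmetric. Use for each node the largest $s\in\mathcal S$ below $|d|$, which is at least half the sum of all such $s$. The conditional probability of an ignition is then at least $(c\gamma/N)\sum_{s}s\nu_k(s)$. Apply Lemma 3(a). ∎

*Proof of Lemma 13.* Let $Z$ be a set of at least $D^4$ nodes with $\mu_i(jL)\ge h$, where $h\ge\beta/4$. They have $b_i\ge h/2$ throughout period $j$.

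A node of $Z$ that is idle for $10^4N$ iterations keeps its label and moves by at least $5000h$, while $m$ moves by $o(h)$. So $|d_i|>2000h$ at one end of that stretch. Being idle for so long has probability at least $c$. By Lemma 3(b),

$$\sum_{jL+DN\le k<jL+L/2}|\{i\in Z:|d_i(k)|>2000h\}|\ge c|Z|L.\tag{A.6}$$

(a) At least $n$ nodes have $\mu_i(jL)\ge\beta\lambda^{2L}\ge\beta/4$. By (A.6), $I_{100\beta}\ge cnL$. Apply Lemma 12, using $\gamma L/N=1/2$ and $\beta n\ge D^{70}$.

(b) Take $h=1/6$ and $|Z|=z_j$, and note that $Z\subset S$. Fix $s\in\mathcal S$ and put

$$G=\sum_{i\notin S}\big(\min(|d_i|,1)-s\big)^+\le\nu_k(s).$$

We follow $G$ from time $jL+DN$. Call a node *calm* if it is outside $S$ and has $|d|\le\beta$. All but $2\beta^2N$ nodes are calm.

- An exchange between a calm node and a node of $Z$ with $|d|>4$ increases $G$ by at least $1/2$.
- An exchange can decrease $G$ only if it involves a node with $|d|>s$. The loss is at most $s+\beta$ if the partner is calm, and at most 2 otherwise. Its conditional mean is thus at most $Cs\nu_k(s)/N$.
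- Pushes and the motion of the mean change each $d_i$, $i\notin S$, by at most $3\beta/N$. After averaging, at most $2\nu_k(s)$ terms of $G$ are positive. This loss is at most $6\beta\nu_k(s)/N$.

By (A.6) and Lemma 3(a), throughout the second half of the period,

$$\nu_k(s)\ge G(k)\ge cz_jL/N-CsI_s/N-CD.$$

So either $I_s\ge cz_jL/s$, or $\nu_k(s)\ge cz_j/\gamma$ throughout the second half. Since $\gamma\le s$, the second case also gives $I_s\ge cz_jL/s$. Every $s\in\mathcal S$ therefore contributes at least $cz_j$ to the bound of Lemma 12. ∎

*Proof of Theorem 6, and of Theorem 5 for $1<a<2$.* Suppose that period $r$ is active and the next $2\log_2N+10$ periods are dormant. Lemmas 13(a) and 11 give $z_{r+4}\ge D^{60}$. Lemmas 13(b) and 11 then give $z_{j+2}\ge2z_j$ for $j=r+4,r+6,\dots$. This contradicts $z_j\le N$.

So, starting from period 0 or 1, active periods recur every $O(\log N)$ periods up to time $H$. A node with $\mu_i(k)\ge\beta$ has switched in the preceding $\varepsilon^{-1}\log(1/\beta)$ iterations. Hence at least $n=N^{2-a-20\delta}$ nodes switch in every window of $CN^a\log N$ iterations.

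By Lemma 4, after the first such window all $x_i$ are within $CD\gamma$ of $x^*$. So at most $CD\gamma N=CN^{2-a+\delta}$ nodes can switch. Take $\delta<\zeta/20$. ∎

*Proof of Theorem 5 for $0\le a<1$.* We redefine

$$\delta=(1-a)/200,\quad\beta=1/D,\quad n=ND^{-20},\quad\rho=3N^a\log N,\quad E=\rho D^2 .$$

Divide time into *sweeps* of $N$ iterations. A sweep is *active* if it contains at least $n$ switches.

The first sweep is active. Indeed, initially a node with $t_i+\theta^{(0)}\in(0,1/2)$ switches on meeting one with $t_j+\theta^{(0)}\in(2,2.4)$. During the first $cN$ iterations both sets retain $cN$ members that have never been activated, and Lemma 3(a) applies.

Suppose that a sweep ending at time $k_e$ is active and the next $D^2$ sweeps are not. It suffices to reach a contradiction. Let $k_s$ be the last time such that $(k_s,k_e]$ contains at least $n$ switches. Put

$$m=\bar\ell(k_s)-\bar y,\qquad d_i=x_i+\ell_i-q_i-m,\qquad\nu_k(s)=|\{i:|d_i(k)|>s\}| .$$

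The quantity $d_i$ changes only when $i$ is activated.

A node is *rested* if it has not switched in the last $\rho$ iterations. It then has $|\ell_i-q_i|\le N^{-3}$. At most $2\rho$ nodes are unrested at any time. By Lemma 3(a), they take part in at most $CE$ exchanges in the time considered.

Up to $O(N^{-3})$, an exchange between rested nodes averages their $d_i$ and adds to each its change of label. By (4), the two labels cannot change in the same direction.

*Step 1: switches leave large deviations.* Call a node *far* if $|d_i|>0.45$. An exchange between rested nodes in which a switch occurs leaves a far node. That node stays far until its next exchange. By Lemma 3(a), for $k_s\le k<k'$,

$$\#\{\text{switches in }(k,k']\}\le\frac CN\sum_{l=k}^{k'}\nu_l(0.45)+2\nu_{k'}(0.45)+CE.\tag{A.7}$$

In particular, $cn$ nodes are far at some time in $[k_s,k_e]$. Put $k_1=k_e+30N\log D$. Each of these nodes stays idle until time $k_1+N$ with probability at least $D^{-64}$. By Lemma 3(b), at least $ND^{-85}$ nodes are far throughout $[k_1,k_1+N]$.

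*Step 2: the rest of the network becomes quiet.* We first show that $\max_i|x_i(k_e)-\bar x(k_e)|\le CD$. Follow a node backwards for $DN$ iterations, or to time 0, moving at each of its exchanges to either participant. The pushes collected between two exchanges total at most 1.

The expected number of such paths from a given node with $l=30D$ exchanges is at most $\binom{DN}{l}(4/N)^l\le e^{-D}$. So we may assume, for all nodes and times up to $2H$, that none exists. The contribution of the pushes to $x_i(k_e)$ is an average over these paths, and is therefore at most $CD$. The claim follows from Lemmas 2(a) and 3(c).

Let $\Xi(k)=\|\Pi_{k_e,k}x(k_e)-\bar x(k_e)\mathbf 1\|_2^2$. An exchange decreases $\Xi$ by at most $CD^2$, with conditional mean $\Xi/(N-1)$. By Lemma 3(a), each sweep replaces $\Xi$ by at most $2\Xi/3+CD^3$. Hence $\Xi\le ND^{-9}$ from time $k_1$ on.

The pushes after $k_e$ have total mass at most $2\rho+1+D^2n$. Also $|\bar x(k_e)-m|\le Cn/N$. So, from time $k_1$ on, all but $\beta^2N$ nodes are rested and have $|d_i|\le\beta$. Call such a node *calm* if in addition $|t_i-m|>2\beta$. All but $C\beta N$ nodes are calm.

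*Step 3: deviations reach every scale.* Let $\mathcal S$ now consist of the numbers $100\beta2^i\le1/100$, and fix $s\in\mathcal S$. Give node $i$ weight 1 if $\ell_i=\mathbb 1\{t_i<m\}$, and weight $1/2$ otherwise. Let $G$ be the weighted sum of the terms $(\min(|d_i|,1/5)-s)^+$.

Suppose that a rested node with $|d|>s$ meets a calm node. Put $f=\frac12\min(|d|,1/5)$.

- The calm node then contributes at least $f-2s$. This holds whether or not it switches, since a switch makes it far.
- If the first node had weight 1, it keeps its label and also contributes at least $f-2s$. Its previous contribution was at most $2f$.
- If the first node had weight $1/2$, its previous contribution was at most $f$.

So the loss is at most $4s$. Now suppose also that the first node is far, and that the threshold of the calm node lies on the other side of $m$. Then the calm node does not switch, and $G$ increases by at least $1/20$. There are at least $cN$ such calm partners. Any other exchange loses at most $2/5$, and loses nothing unless it involves a node with $|d|>s$.

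Divide the time after $k_1$ into blocks of $DN$ iterations. Let $U_r$ be the sum of $\nu_k(0.45)/N$ over block $r$. Let $I_s$ be the sum of $\nu_k(s)$ over blocks $r$ and $r+1$. By Lemma 3(a), throughout block $r+1$,

$$\nu_k(s)\ge G(k)\ge cU_r-CsI_s/N-CE.$$

Assume that $U_r\ge ND^{-85}$, so that $E=o(U_r)$. Since $D\ge1/s$, the dichotomy used in Lemma 13(b) gives $I_s\ge cU_rN/s$.

*Step 4: growth.* A rested node with $d>s$ makes any calm node with $t_i-m\in(2\beta,s/2-\beta)$ switch. There are at least $csN$ such nodes, and the case $d<-s$ is symmetric. As in Lemma 12, the number of switches in blocks $r$ and $r+1$ is at least

$$\frac cN\sum_{s\in\mathcal S}sI_s-CE\ge c\delta U_r\log N.$$

Apply (A.7), with $k'$ the time in block $r+2$ at which $\nu_{k'}(0.45)$ is smallest. This bounds the same number by $C(U_r+U_{r+1}+U_{r+2})$. Hence $\max(U_{r+1},U_{r+2})\ge2U_r$.

By Step 1, the first block has $U_r\ge ND^{-85}$. Within $O(\log N)$ blocks we contradict $U_r\le DN$. Active sweeps therefore recur up to time $H$. ∎

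*Proof of Theorem 7 and Corollary 8.* Let $a>1$. At time $c/\varepsilon$ the mean is still at distance at least $c$ from $x^*$, and later it comes within $o(1)$ of $x^*$. By Lemma 4 and (4), some node switches in between. So $K_N\ge cN^a$. With Theorem 5, this gives the lower bound in Corollary 8. Its sharpness follows from the upper bound of Theorem 7, which we now prove.

Let $a>2$ and $\delta\le\min(a-2,1,\zeta)/5$, so that $8w<1/(D^3N)$. Suppose that $\bar x(0)<x^*$; the other case is symmetric. By Lemma 2(c), $\Gamma$ is constant within $8w$ of each lattice point that is within $CD/N$ of $x^*$. By (A.2), $\bar x$ never exceeds $x^*$. By Lemma 4, it reaches $x^*-CD/N$ within $C\varepsilon^{-1}\log N$ iterations.

Let $z<x^*$ be a lattice point in this range, with $\bar x\ge z-4w$. Since $\psi(z)>0$ and $N\psi(z)$ is an integer, (A.2) gives $\bar\ell-\bar y\ge z+1/N$. After $2\varepsilon^{-1}\log N$ more iterations, $\bar x\ge z+1/N-4w$. After at most $CD$ such steps, $\bar x$ stays in $[x^*-4w,x^*]$. All $x_i$ are then within $5w$ of $x^*$, and the labels equal $T^{ALT}$.

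After a further $2\varepsilon^{-1}\log N$ iterations, $|\ell_i-q_i|\le w$ for all $i$. Averaging does not increase $\max_i|x_i-x^*|$, and the remaining pushes add at most $w$ to it. So the labels never change again, and $K_N\le CD\varepsilon^{-1}\log N$. The pushes are summable and $\bar x\to x^*$, so gossip brings every $x_i$ to $x^*$ almost surely. ∎

*Proof of Remark 9.* By Lemma 3(c), each round of averaging has error at most $w=N^{-2}$. The successive means then satisfy (A.2) with $\varepsilon=1$. As above, they never pass $x^*$. By Lemma 2(b) they come within $CD/N$ of it in $O(\log N)$ rounds. They then advance by at least one lattice point per round until they reach it. ∎
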